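# A Sharp Condition for Asymptotic Normality of the Kiefer–Wolfowitz Procedure When the Regression Function Is Not Smooth

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let the Kiefer–Wolfowitz procedure be run with steps $an^{-\alpha}$ and spans $cn^{-\gamma}$, where $0<2\gamma<\alpha\le1$ and $a$ is sufficiently large if $\alpha=1$. Suppose only that the slope of the regression function $M$ lies between two decreasing lines that vanish at the maximum point $\theta$. We ask whether this is enough for asymptotic normality, and show that the answer depends on the sign of $3\alpha-2-4\gamma$.

If $4\gamma<3\alpha-2$, and the errors have bounded fourth moments and a variance which is positive and continuous at $\theta$, then the procedure is asymptotically normal about its noiseless path. For symmetric $M$ the centering is $\theta$ itself. Small jumps of $M$ may also be allowed (Condition A). Under the slope condition, with identically distributed errors having six moments, the Wasserstein distance from normality is $O(n^{-(3\alpha-2-4\gamma)/2})$.

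Both results are sharp. For normal errors and a generic symmetric $M$ with slope between two distinct lines, this rate is attained along a subsequence, and if $4\gamma\ge3\alpha-2$ no normalization gives a normal limit.

## 2. Introduction

An observation at level $x$ has distribution $H(y\mid x)$, mean $M(x)$ and variance $\sigma^2(x)$. Kiefer and Wolfowitz [12] estimate the maximum point $\theta$ of $M$ by

$$Z_{n+1}=Z_n+\frac{a_n}{c_n}(y_n^+-y_n^-).\tag{1}$$

Here $Z_1$ is a constant and, given the past, $y_n^\pm$ are independent observations at $Z_n\pm c_n$. We take $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, with $a,c>0$ and $0<2\gamma<\alpha\le1$, and put

$$s_n=a_n^{1/2}/c_n,\qquad \rho_n=na_n^{3/2}/c_n^2 .$$

Derman [7] studied the case $a=c=1$, $\alpha=1-\epsilon$, $\gamma=\frac12-\eta$. His Condition 1 confines the quotient $[M(x+t)-M(x-t)]/[t(x-\theta)]$, for small $t$, between two negative constants, and it gives the exact order $s_n$ of the error. To get a normal limit he added his Condition 6, under which the quotient converges as $x\to\theta$. We shall see that Condition 6 is superfluous for normality exactly when $4\eta>1+3\epsilon$.

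The same gap runs through later work. Dupač [8] bounded the mean square error assuming only that $M'$ lies between two lines. But the normal limit theorems known to us, among them those of Burkholder [2], Dupač [8], Sacks [16], Fabian [9] and Chen, Lai, Li and Zhang [4], require in some form that the difference quotient be asymptotically linear in $x$ with one limiting slope. Rásonyi and Tikosi [14] allow discontinuous observations, but their $M$ has a Lipschitz derivative and their result is an error bound. The nonsmooth theory of [6] needs smoothness along a manifold. For root-finding procedures, a corner of the mean function at the root does in general destroy normality [11], [17].

The procedure (1) differs from these because it does not observe near a fixed point. It forgets its past in about $1/a_n$ steps, and in that time the span shrinks by about $c_n/(na_n)$. The ratio of $s_n$ to this distance is $\rho_n$. If $\rho_n\to0$, the two levels of observation travel much farther than they fluctuate, and the irregularities of $M$ are averaged out. Averaging a rough field along a moving curve is a known idea in differential equations [3], and the corrector used below is a perturbed test function in the sense of [13]. Here the motion is supplied by the spans.

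We use the lemma of Chung [5] in the following form.

**LEMMA.** *Suppose that $x_n\ge0$ and $x_{n+1}\le(1-\nu a_n)x_n+\delta_na_nn^{-t}$ for large $n$, where $0\le t<\liminf\nu na_n$. Then $x_n=O(n^{-t})$ if $\delta_n$ is bounded, and $x_n=o(n^{-t})$ if $\delta_n\to0$.*

Write $\kappa=(1-\alpha)/\gamma$, $b_n=a_n/c_n$, $d_n=c_n-c_{n+1}$ and $e_n=d_n/b_n$. For large $n$,

$$b_n^2=a_ns_n^2,\qquad c_nd_n=a_ne_n,\qquad e_n\asymp c_n^{2+\kappa},\qquad 0\le e_n-e_{n+1}\le e_n/n,\tag{2}$$

$$\rho_n\asymp \frac{c_ns_n}{e_n}=\frac{a_ns_n}{d_n},\qquad \frac{s_n}{c_n}=\frac{\rho_n}{na_n},\qquad a_n^{1/2}=o(\rho_n).\tag{3}$$

The letter $C$ denotes varying positive constants and $\|\cdot\|_p$ the $L^p$ norm. In proofs we take $\theta=M(\theta)=0$.

## 3. The Noiseless Path

We impose two conditions.

**CONDITION A.** *There are constants $0<K_1\le K_2$ and a bounded nondecreasing function $r\ge0$, with $r(t)=o(t^{2+\kappa})$ as $t\to0$, such that whenever $0\le x\le y$ or $y\le x\le0$,*

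$$\tfrac12K_1(y^2-x^2)\le M(\theta+x)-M(\theta+y)\le\tfrac12K_2(y^2-x^2)+r(|y|).$$

For $r=0$ this says that $M$ is locally absolutely continuous and $K_1\le-M'(x)/(x-\theta)\le K_2$ almost everywhere. For general $r$, the function $M$ may have a dense set of jumps.

Derman's Condition 1 implies Condition A with $r=0$ and half his constants, as one sees by adding over short intervals. Letting $x\to\theta$ in his condition shows that it also makes $M$ symmetric near $\theta$. We do not assume symmetry.

**CONDITION B.** *If $\alpha=1$, then $a\mu K_1\ge2$, where $\mu=(K_1/K_2)^{1/2}$.*

This constant has not been optimized. For every $\alpha$ we now have $\mu K_1na_n\ge2$ for large $n$. In particular, Chung's lemma applies with the factor $(1-K_1a_n)^j$ whenever $t<2j$.

Let $F_n(x)=M(x+c_n)-M(x-c_n)$. A *noiseless path* is any solution, from some index on, of

$$z_{n+1}=z_n+b_nF_n(z_n).$$

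Fix one such path. If $M$ is symmetric near $\theta$, we take $z_n=\theta$. Put $u_n^\pm=z_n\pm c_n$ and $f_n=F_n(z_n)$. Then

$$u_n^+-u_{n+1}^+=b_n(e_n-f_n),\qquad u_{n+1}^--u_n^-=b_n(e_n+f_n).\tag{4}$$

The first lemma shows that the two levels $u_n^\pm$ lie on opposite sides of $\theta$, and that neither can stand still.

**LEMMA 1.** *Under Conditions A and B,*

$$\limsup|z_n-\theta|/c_n\le1-\mu/2\qquad\text{and}\qquad\limsup|f_n|/e_n<1.$$

**PROOF.** For large $n$, Condition A gives

$$F_n(y)-F_n(x)\le-2K_1c_n(y-x)\qquad(-c_n\le x\le y\le c_n),\tag{5}$$

$$-C\le F_n(x)/x\le-\tfrac32K_1c_n\qquad(|x|\ge(1-\mu/2)c_n),\tag{6}$$

and $|F_n(x)|\le Cc_n^2$ for $|x|\le c_n$. The lower bound in (6) uses $r(t)\le Ct$. The upper bound is immediate for $|x|\ge c_n$. For $(1-\mu/2)c_n\le x\le c_n$ it follows from

$$F_n(x)\le-\tfrac12K_1(x+c_n)^2+\tfrac12K_2(c_n-x)^2+r(c_n)\le-2K_1c_nx+\tfrac18K_1c_n^2+r(c_n),$$

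and negative $x$ are treated alike.

If $|z_n|\ge(1-\mu/2)c_n$, then (6) and $b_n\to0$ give $|z_{n+1}|/c_{n+1}\le(1-2/n)|z_n|/c_n$. Otherwise $z_{n+1}/c_{n+1}=z_n/c_n+o(1)$. This proves the first assertion. Hence, for large $n$, we have $u_n^-<0<u_n^+$ and

$$0.4\mu c_n\le|u_n^\pm|,\ |u_{n+1}^\pm|\le(2-0.4\mu)c_n.\tag{7}$$

Let $\delta=\mu^3/10$ and $q_n=f_n-(1-\delta)e_n$. Suppose that $m$ is large and $q_k>0$ for $m\le k<l$. By (4), at each of these steps $u^-$ increases by at least $(2-\delta)d_k$, and $u^+$ decreases by at most $\delta d_k$. The first fact and (7) give

$$(2-\delta)(c_m-c_l)\le(2-0.4\mu)c_m,$$

so that $l\le Cm$. With $S=\sum_{k=m}^{l-1}c_kd_k$, we obtain from Condition A, (7) and (2)

$$M(u_l^+)-M(u_m^+)\le2K_2\delta S+r(2c_m),$$

$$M(u_l^-)-M(u_m^-)\ge0.4(2-\delta)\mu K_1S,\qquad e_m-e_l\le\tfrac12\mu K_1S.$$

Since $2K_2\delta=\mu K_1/5$, these imply $q_l\le q_m+r(2c_m)$.

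Now let $l$ be large with $q_l>0$, and let $m$ be the first index of the run of positive values ending at $l$. Then $m\ge l/C$ and $q_{m-1}\le0$. By (4) and Condition A,

$$f_m\le f_{m-1}+Ca_{m-1}(e_{m-1}+|f_{m-1}|)+2r(2c_{m-1}).$$

The right side increases with $f_{m-1}$, so $q_m\le o(e_m)$. Therefore $q_l\le o(e_l)$, that is, $\limsup f_n/e_n\le1-\delta$. Reflection in $0$ gives the same bound for $-f_n$. ∎

Put $X_n=Z_n-z_n$ and $D_n(x)=F_n(z_n+x)-f_n$. Then

$$X_{n+1}=X_n+b_nD_n(X_n)+b_n\xi_n,\tag{8}$$

where $\xi_n=y_n^+-y_n^--F_n(Z_n)$ is a martingale difference.

**LEMMA 2.** *Let Conditions A and B hold, and let the central moments of order $p\ge2$ of $H(y\mid x)$ be bounded in $x$. Then $\|X_n\|_p=O(s_n)$.*

**PROOF.** For large $n$ and $x\ne0$,

$$D_n(x)/x\le-\tfrac12K_1c_n,\qquad |D_n(x)|\le C(|x|+c_n^2).$$

If $|z_n+x|\le c_n$, these follow from (5) and $|F_n|\le Cc_n^2$. Otherwise use (6), together with $|f_n|\le e_n\le K_1c_n^2/4$ and $|x|/2\le|z_n+x|\le C|x|$; the last inequality holds by (7). Consequently

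$$|x+b_nD_n(x)|\le\max\{(1-\tfrac12K_1a_n)|x|,\ Cb_nc_n^2\}.$$

If $E(V\mid U)=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ (Rio [15]). Applied to (8), this gives

$$\|X_{n+1}\|_p^2\le(1-\tfrac12K_1a_n)\|X_n\|_p^2+Ca_ns_n^2.$$

Each $X_n$ is in $L^p$, since each $F_n$ grows at most linearly. Chung's lemma completes the proof. ∎

When $r=0$, the same two cases give $|D_n(x)|\le Cc_n|x|$.

## 4. Convergence to the Normal Distribution

The curvature of $M$ at $\theta$ need not exist. We replace it by the slopes of the chords of $M$ between successive levels. For large $n$ let

$$g_n^\pm=\frac{b_n}{|u_{n+1}^\pm-u_n^\pm|}=\frac1{e_n\mp f_n},\qquad \lambda_n=\sum_\pm g_n^\pm\,[M(u_{n+1}^\pm)-M(u_n^\pm)].$$

By Lemma 1, $g_n^\pm\asymp1/e_n$, and both sequences $u_n^\pm$ move monotonically toward $\theta$. Define

$$R_n(x)=b_nD_n(x)+\lambda_nx,$$

$$\Phi(u,x)=\int_0^x[M(u+y)-M(u)]\,dy,\qquad \Psi_n(x)=\sum_\pm g_n^\pm\Phi(u_n^\pm,x).$$

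Let $I_n^\pm$ be the closed interval with ends $u_n^\pm$ and $u_{n+1}^\pm$, and let $\operatorname{osc}I$ be the oscillation of $M$ on $I$.

A *block* is a range $m\le k<l$ with $\sum a_k\le1$. On a block $l\le Cm$, so each of $a_k,b_k,c_k,d_k,e_k,s_k$ has the order of its value at $m$. Asymptotic statements about blocks refer to $m\to\infty$ and are uniform in $l$.

**LEMMA 3.** *Under Conditions A and B, for large $n$,*

$$K_1a_n\le\lambda_n\le Ca_n+Cr(2c_n)/e_n,\qquad |g_{n+1}^\pm-g_n^\pm|\le C\lambda_n/e_n,\tag{9}$$

*and on a block $\sum\lambda_k\le C\sum a_k+o(1)$. Moreover*

$$R_n(x)=\Psi_n(x)-\Psi_{n+1}(x)+\mathcal E_n(x),\tag{10}$$

*where*

$$|\mathcal E_n(x)|\le\sum_\pm\Big\{b_n\operatorname{osc}(I_n^\pm+x)+b_n\operatorname{osc}I_n^\pm+C\lambda_ne_n^{-1}|\Phi(u_{n+1}^\pm,x)|\Big\}.\tag{11}$$

**PROOF.** Condition A gives $\lambda_n\ge K_1b_n(c_n+c_{n+1})$, and also the upper bound for $\lambda_n$. Next,

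$$|1/g_{n+1}^\pm-1/g_n^\pm|\le e_n/n+|f_{n+1}-f_n|\le C\lambda_ne_n,$$

which completes (9). On a block, the nonnegative increments of $M$ telescope:

$$\sum\lambda_k\le\frac C{e_m}\sum_\pm[M(u_l^\pm)-M(u_m^\pm)]\le\frac C{e_m}\Big[\sum c_kd_k+r(2c_m)\Big]\le C\sum a_k+o(1).$$

For $u\neq u'$ we have the identity

$$\frac{\Phi(u,x)-\Phi(u',x)}{u-u'}=\frac1{u-u'}\int_{u'}^u[M(t+x)-M(t)]\,dt-x\,\frac{M(u)-M(u')}{u-u'}.$$

Take $u=u_n^\pm$ and $u'=u_{n+1}^\pm$. The first term on the right then differs from $M(u+x)-M(u)$ by at most $\operatorname{osc}(I_n^\pm+x)+\operatorname{osc}I_n^\pm$. Multiplying by $\pm b_n$ and adding, we find that $R_n(x)$ equals

$$\sum_\pm g_n^\pm[\Phi(u_n^\pm,x)-\Phi(u_{n+1}^\pm,x)]$$

up to the oscillation terms in (11). Replacing $g_n^\pm$ by $g_{n+1}^\pm$ in the subtracted terms gives (10) and (11). ∎

**CONDITION C.** $4\gamma<3\alpha-2$; *equivalently,* $\rho_n\to0$.

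For $\alpha=1$ this reads $\gamma<1/4$, which includes the usual choice $\gamma=1/6$.

**LEMMA 4.** *Under Conditions A, B and C, for each fixed $A$ and on any block,*

$$\varepsilon_m(A):=\sup_{|x|\le As_m}\ \max_{m\le j<l}\Big|\sum_{k=m}^jR_k(x)\Big|=o(s_m).$$

**PROOF.** By (3), $s_m=o(c_m)$. So the points $u_k^\pm+x$ have the sign of $u_k^\pm$ and modulus at most $3c_m$. Hence

$$|\Phi(u_k^\pm,x)|\le|x|\,(Cc_m|x|+r(3c_m))=o(s_me_m).$$

Sum (10). The two end terms, and the sum of the last terms in (11), are $o(s_m)$.

For each sign, the intervals $I_k^\pm+x$ are adjacent and $M$ is monotone on their union. Their oscillations therefore add up to at most $C\sum c_kd_k+r(3c_m)\le Ce_m$. The same holds with $x=0$. These terms contribute at most $Cb_me_m=Cd_m$, which is $o(s_m)$ by (3). ∎

**CONDITION D.** *The fourth central moments of $H(y\mid x)$ are bounded in $x$, and $\sigma^2(x)$ is continuous and positive at $\theta$.*

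Fix a large $n_0$, and let $\pi_{k,n}=\prod_{j=k+1}^{n-1}(1-\lambda_j)$. Define

$$L_n=\sum_{k=n_0}^{n-1}\pi_{k,n}b_k\xi_k,\qquad v_n=2\sigma^2(\theta)\sum_{k=n_0}^{n-1}\pi_{k,n}^2b_k^2.$$

The weights in these sums are not random.

**THEOREM 1.** *Under Conditions A, B, C and D, we have $E|Z_n-z_n-L_n|=o(s_n)$ and $v_n\asymp s_n^2$, and $(Z_n-z_n)/\sqrt{v_n}$ converges in distribution to $N(0,1)$.*

**PROOF.** Let $\Delta_n=X_n-L_n$. Then

$$\Delta_{n+1}=(1-\lambda_n)\Delta_n+R_n(X_n).\tag{12}$$

By Lemma 2 and Chung's lemma, $\|\Delta_n\|_2=O(s_n)$.

Fix a small $\tau>0$ and take a block with $\tau\le T=\sum a_k\le2\tau$. Constants will not depend on $\tau$. For large $m$,

$$K_1T\le\Lambda:=\sum\lambda_k\le C\tau\le\tfrac12 .$$

Let $W=\max_{j<l}|\sum_{k=m}^jb_k\xi_k|$. Doob's inequality gives $EW^2\le C\tau s_m^2$. Put

$$A=\tau^{-3/2},\qquad\varepsilon=\varepsilon_m(4A),\qquad h=2(W+\Lambda|X_m|+\varepsilon).$$

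The event $\Omega=\{|X_m|+W\le As_m\}$ has probability at least $1-C\tau^3$. On $\Omega$, for large $m$, we have $|X_m|+h\le4As_m$. By (5), every $D_k$ in the block is then decreasing on $[X_m-h,X_m+h]$.

Work on $\Omega$, and suppose that $|X_k-X_m|\le h$ for $m\le k\le j$. Each $D_k(X_k)$ lies between $D_k(X_m+h)$ and $D_k(X_m-h)$. Lemma 4, applied at these two points, gives

$$\Big|\sum_{k=m}^j\big[b_kD_k(X_k)+\lambda_kX_m\big]\Big|\le\Lambda h+\varepsilon.\tag{13}$$

By (8), $|X_{j+1}-X_m|\le W+\Lambda|X_m|+\Lambda h+\varepsilon\le h$. By induction, (13) holds throughout the block, and so

$$\max_{j<l}\Big|\sum_{k=m}^jR_k(X_k)\Big|\le2\Lambda h+\varepsilon.$$

The weights $\pi_{k,l}$ are monotone in $k$ and lie in $[0,1]$. Summation by parts in (12) therefore yields, on $\Omega$,

$$|\Delta_l|\le e^{-K_1T}|\Delta_m|+4\Lambda h+2\varepsilon.$$

Off $\Omega$ we use Schwarz's inequality. For large $m$ the result is

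$$E|\Delta_l|\le e^{-K_1T}E|\Delta_m|+C\tau^{3/2}s_m.$$

Also $s_m/s_l\le(l/m)^{1/2}\le e^{K_1T/4}$, and every large $l$ ends such a block. Hence $\ell=\limsup E|\Delta_n|/s_n$ satisfies

$$\ell\le e^{-K_1\tau/2}\ell+C\tau^{3/2}.$$

Letting $\tau\to0$ gives $\ell=0$.

Chung's lemma gives $v_n=O(s_n^2)$. On a block ending at $n$ with $\sum a_k\ge\frac12$, the weights $\pi_{k,n}$ are bounded below, by Lemma 3. Thus $v_n\asymp s_n^2$.

Since $Z_k\pm c_k\to0$ in probability, the conditional variance of $\xi_k$ tends to $2\sigma^2(0)$ in $L^1$. By Chung's lemma, the sum of the conditional variances of the terms of $L_n$ is $v_n+o(s_n^2)$ in $L^1$, and

$$\sum_k\pi_{k,n}^4b_k^4E\xi_k^4=O(a_ns_n^4).\tag{14}$$

The martingale central limit theorem with Lyapunov's condition [10, Corollary 3.1] now applies to $L_n/\sqrt{v_n}$. ∎

**COROLLARY.** *Under Conditions 1, 3, 4 and 5 of [7], if $4\eta>1+3\epsilon$, then $(Z_n-\theta)/[E(Z_n-\theta)^2]^{1/2}$ converges in distribution to $N(0,1)$.*

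Indeed $z_n=\theta$, and Lemma 2 with $p=4$ shows that $E(Z_n-\theta)^2\sim v_n$. Without symmetry the centering $z_n$ cannot in general be replaced by $\theta$, since $z_n-\theta$ may be of order $c_n$.

The ratio $v_n/s_n^2$ need not converge. We next find the condition that takes the place of Derman's Condition 6. Put $\omega=(1-2\gamma)/a$ if $\alpha=1$, and $\omega=0$ otherwise. For a constant $K$ let $\tilde M(x)=M(\theta+x)+\frac12Kx^2$, and consider the condition

$$\sup\big\{|\tilde M(y)-\tilde M(x)|:|y-x|\le\tfrac12|x|^{1+\kappa}\big\}=o(|x|^{2+\kappa})\qquad(x\to0).\tag{15}$$

When $\alpha=1$, summing over the points $2^{-j}x$ shows that (15) means simply $M(\theta)-M(\theta+x)\sim\frac12Kx^2$.

**THEOREM 2.** *Let Conditions A, B, C and D hold. If (15) holds for some $K>\omega/4$, then $(Z_n-z_n)/s_n$ converges in distribution to $N(0,w)$, where*

$$w=2\sigma^2(\theta)/(4K-\omega).$$

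*Conversely, if $M$ is symmetric near $\theta$ and $(Z_n-\theta)/s_n$ has a limiting distribution, then (15) holds for some such $K$.*

**PROOF.** By Theorem 1, a limiting distribution exists if and only if $w_n=v_n/s_n^2$ converges. Any limit of $w_n$ is positive, so it equals $w$ for some $K>\omega/4$. Put

$$\tilde\lambda_n=\lambda_n-Kb_n(c_n+c_{n+1})=\sum_\pm g_n^\pm[\tilde M(u_{n+1}^\pm)-\tilde M(u_n^\pm)].$$

From $v_{n+1}=(1-\lambda_n)^2v_n+2\sigma^2(0)b_n^2$ we get

$$\log w_{n+1}-\log w_n=-2\tilde\lambda_n+2\sigma^2(0)a_n(1/w_n-1/w)+o(\lambda_n).$$

If $w_n\to w$, it follows that the sums of $\tilde\lambda_k$ over blocks are $o(1)$.

Conversely, suppose that these sums are $o(1)$, and regard $\log w_n$ as a function of the time $\sum_{k<n}a_k$. By the Arzelà–Ascoli theorem, its translates to infinity have locally uniform subsequential limits. Each limit is a bounded solution on the whole line of $x'=2\sigma^2(0)(e^{-x}-1/w)$. The only such solution is $\log w$, so $w_n\to w$.

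It remains to compare the block sums with (15). On a block, $u_k^\pm$ moves by $O(c_m^{1+\kappa})$. So (15) gives $\tilde M(u_k^\pm)-\tilde M(u_m^\pm)=o(e_m)$. By Lemma 3, $g_k^\pm$ has size and variation $O(1/e_m)$ there. Summation by parts gives $\sum\tilde\lambda_k=o(1)$.

In the symmetric case $\tilde\lambda_k=2[\tilde M(c_{k+1})-\tilde M(c_k)]/e_k$. If the block sums are $o(1)$, summation by parts gives $\tilde M(c_l)-\tilde M(c_m)=o(e_m)$. The oscillation of $\tilde M$ on $[c_{k+1},c_k]$ is at most $Cc_kd_k+r(c_k)=o(e_k)$. Finally, for $x>0$ the interval in (15) is covered by a bounded number of ranges $[c_l,c_m]$ belonging to blocks. This proves (15). ∎

For example, let $M'(x)=-x(2+\operatorname{sgn}\sin|x|^{-\beta})$ with $\beta>\kappa$. Then (15) holds with $K=2$, since $\tilde M(x)-\tilde M(0)=O(|x|^{2+\beta})$. The classical limit is valid although Derman's quotient has no limit. If instead $M'(x)=-x(2+\sin\log|x|)$, then (15) fails, and the procedure is asymptotically normal with an oscillating variance.

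## 5. The Rate of Convergence

Let $\mathcal W_2$ be the quadratic Wasserstein distance, that is, the least $L^2$ distance between variables with the two given laws.

**THEOREM 3.** *Let Conditions A, B, C and D hold with $r=0$, and let the sixth central moments of $H(y\mid x)$ be bounded. Then*

$$\|Z_n-z_n-L_n\|_2=O(s_n\rho_n).$$

*If also the law of the error $y-M(x)$ does not depend on $x$, then*

$$\mathcal W_2\big((Z_n-z_n)/\sqrt{v_n},\ N(0,1)\big)=O(\rho_n).$$

**PROOF.** Now $|M'(x)|\le K_2|x|$ almost everywhere, and $\lambda_n\le Ca_n$. The function $\Psi_n'$ is absolutely continuous, $\Psi_n(0)=\Psi_n'(0)=0$, and

$$|\Psi_n''(x)|\le C\,\frac{c_n+|x|}{e_n},\qquad |\mathcal E_n(x)|\le C(c_n+|x|)\Big(b_nd_n+\frac{a_nx^2}{e_n}\Big).\tag{16}$$

Put $V_n=\Delta_n+\Psi_n(X_n)$. By (10) and (12),

$$V_{n+1}=(1-\lambda_n)V_n+\lambda_n\Psi_n(X_n)+\mathcal E_n(X_n)+\Psi_{n+1}(X_{n+1})-\Psi_{n+1}(X_n).$$

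Expanding the last difference by means of (8), we obtain

$$V_{n+1}=(1-\lambda_n)V_n+b_n\Psi_{n+1}'(X_n)\xi_n+Y_n,$$

$$Y_n=\lambda_n\Psi_n(X_n)+\mathcal E_n(X_n)+b_n\Psi_{n+1}'(X_n)D_n(X_n)+T_n,$$

where $|T_n|\le C(c_n+|X_n|+|X_{n+1}|)(X_{n+1}-X_n)^2/e_n$.

By Lemma 2 and the remark after it,

$$\|X_n\|_6\le Cs_n\le Cc_n,\qquad |b_nD_n(x)|\le Ca_n|x|,\qquad\|X_{n+1}-X_n\|_6\le Cb_n.$$

Hölder's inequality, (16), (2) and (3) then give

$$\|Y_n\|_2\le Ca_n(c_ns_n^2/e_n+d_n)\le Ca_ns_n\rho_n,\qquad \|b_n\Psi_{n+1}'(X_n)\xi_n\|_2^2\le Ca_n(s_n\rho_n)^2.$$

Split $V_n$ into the part generated by the martingale differences and the rest. Apply Chung's lemma to the squared norm of the first part and to the norm of the second. This is permitted because $s_n\rho_n\asymp n^{-t}$ with $t=2\alpha-1-3\gamma<1$. We get $\|V_n\|_2=O(s_n\rho_n)$. By (16), $\|\Psi_n(X_n)\|_2=O(s_n\rho_n)$ also, which proves the first assertion.

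Under the additional assumption the $\xi_k$ are independent. For independent centered variables $\zeta_k$ of total variance one,

$$\mathcal W_2\Big(\sum\zeta_k,N(0,1)\Big)\le C\Big(\sum E\zeta_k^4\Big)^{1/2}$$

(see [1, Theorem 1.1]). By (14), the distance of $L_n/\sqrt{v_n}$ from $N(0,1)$ is $O(a_n^{1/2})=o(\rho_n)$. ∎

## 6. A Converse Theorem

Fix $K_1<K_2$. Let $\mathcal S$ be the set of functions $M$ which are symmetric about $\theta$, vanish at $\theta$, and satisfy Condition A with $r=0$. Under locally uniform convergence, $\mathcal S$ is a compact metric space. All its members satisfy Derman's Condition 1. Write $\bar\rho_n=\min(1,\rho_n)$, and let $\operatorname{cum}$ denote the fourth cumulant.

**THEOREM 4.** *Let Condition B hold and let the errors be standard normal. There is an $\varepsilon_0>0$ such that, for all $M$ in a dense $G_\delta$ subset of $\mathcal S$,*

$$|\operatorname{cum}Z_n|>\varepsilon_0s_n^4\bar\rho_n\quad\text{for infinitely many }n.\tag{17}$$

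*For these $M$ the following hold.*

*(i) If $4\gamma<3\alpha-2$, the $\mathcal W_2$ distance from $(Z_n-\theta)/s_n$ to the set of all normal laws exceeds $\rho_n/C$ infinitely often.*

*(ii) If $4\gamma\ge3\alpha-2$, there are no constants $m_n$ and $\tau_n>0$ for which $(Z_n-m_n)/\tau_n$ converges in distribution to $N(0,1)$.*

**PROOF.** For $M\in\mathcal S$ we have $2K_1c_n\le-F_n(x)/x\le2K_2c_n$ for all $x\neq0$. The proof of Lemma 2 therefore gives $\|Z_n\|_p\le C_ps_n$ for every $p$, uniformly over $\mathcal S$.

For variables with bounded sixth moments, the fourth cumulant is a Lipschitz function in $\mathcal W_2$. It vanishes on normal laws, so (17) implies (i). If constants as in (ii) existed, tightness would make every limit law of $Z_n/s_n$ normal or degenerate. Then $\operatorname{cum}Z_n=o(s_n^4)$, contrary to (17).

For fixed $N$, $\operatorname{cum}Z_N$ is a continuous function of $M\in\mathcal S$, by dominated convergence. By Baire's theorem it is enough to prove the following. Given $M_*\in\mathcal S$ and $h>0$, for every large $N$ there is an $M\in\mathcal S$ with $|M-M_*|\le K_2h^2$ for which the inequality in (17) holds at $n=N$. Below, $C$ does not depend on $M_*$, $h$, $N$ or the number $\delta$, although the required size of $N$ may depend on the others.

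*The construction.* Take $K\in(K_1,K_2)$ and a large fixed $n_0$. Define the normal process

$$G_{n_0}=0,\qquad G_{k+1}=(1-2Ka_k)G_k+b_k\xi_k,$$

and let $t_k^2=EG_k^2$. The two-sided form of Chung's lemma [5] gives $t_k^2/s_k^2\to2/(4K-\omega)$. Choose $B$ with $2t_k\le Bs_k$ for all $k\ge n_0$. We define a function $\psi$ in two cases.

*Case 1: $\alpha>4\gamma$, so that $s_k=o(c_k)$.* Put $\varrho=c_N-Bs_N$ and $\psi(x)=\frac12(\varrho^2-x^2)_+$.

*Case 2: $\alpha\le4\gamma$, so that $\bar\rho_k\asymp1$.* Here $c_k/t_k$ tends to a finite limit $\beta\ge0$. If $\beta>0$ it is strictly monotone in $K$, so we may choose $K$ with $\beta\ne\sqrt3$. Put $\psi(x)=s_N^2\chi(x/s_N)$. The function $\chi\ge0$ is fixed, smooth, even and not identically zero, with $|\chi''|\le1$ and support in a small interval $[-\zeta,\zeta]$.

Let $M_0(0)=0$, with $M_0'(x)=-Kx$ for $|x|\le h$ and $M_0'=M_*'$ elsewhere. Put

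$$M=M_0+\delta(\psi-\psi(0)),\qquad 0<\delta\le\min(K-K_1,K_2-K).$$

In both cases $|\psi'(x)|\le|x|$, and $\psi$ is supported in $[-h,h]$ for large $N$. Thus $M\in\mathcal S$ and $|M-M_*|\le K_2h^2$. The procedure becomes

$$Z_{k+1}=(1-2Ka_k)Z_k+\delta P_k(Z_k)+Q_k(Z_k)+b_k\xi_k,$$

$$P_k(x)=b_k[\psi(x+c_k)-\psi(x-c_k)].$$

Here $|Q_k(x)|\le2K_2a_k|x|$, and $Q_k(x)=0$ when $|x|+c_k\le h$. The moment bounds give $\|Q_k(Z_k)\|_4=o(a_ks_k\bar\rho_k)$, uniformly in $N$.

For $k\le N$ we have $P_k(0)=0$ and $|P_k'|\le2a_k$. In Case 1 this holds because $\varrho\le c_k$, and in Case 2 because $|\psi''|\le1$.

*Expansion in $\delta$.* Now let $\pi_{j,k}=\prod_{i=j+1}^{k-1}(1-2Ka_i)$, and put

$$Y_k=\sum_{j=n_0}^{k-1}\pi_{j,k}P_j(G_j).$$

We claim that

$$\|Y_k\|_4\le Cs_k\bar\rho_k\qquad(k\le N).\tag{18}$$

Chung's lemma gives $\|Y_k\|_4\le Cs_k$, so we may suppose $\rho_k\to0$. This puts us in Case 1, where $P_j(x)=0$ for $|x|\le c_j-c_k$. Hence

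$$\|P_j(G_j)\|_4\le Ca_js_j\min\{1,\ s_j^2/(c_j-c_k)^2\}.$$

For $j\ge k/2$ we have $c_j-c_k\ge(k-j)d_k$, and these terms add up to at most $Ca_ks_k^2/d_k\le Cs_k\rho_k$. For $j<k/2$ the bound is at most $Ca_js_j^2/c_j\le Ca_js_j\rho_j$, and Chung's lemma applies. This proves (18).

The remainder $U_k=Z_k-G_k-\delta Y_k$ satisfies

$$\|U_{k+1}\|_4\le(1-2K_1a_k)\|U_k\|_4+2\delta^2a_k\|Y_k\|_4+\|Q_k(Z_k)\|_4.$$

By (18) and Chung's lemma, $\|U_N\|_4\le C\delta^2s_N\bar\rho_N$ for large $N$. Since cumulants are multilinear and $\operatorname{cum}G_N=0$,

$$|\operatorname{cum}Z_N-4\delta\Gamma|\le C\delta^2s_N^4\bar\rho_N,\qquad \Gamma=E[Y_N(G_N^3-3t_N^2G_N)].\tag{19}$$

*The first-order term.* Let $\varphi_t$ be the $N(0,t^2)$ density, and $\varphi=\varphi_1$. We have

$$E(G_N^3-3t_N^2G_N\mid G_k)=\pi_{k-1,N}^3(G_k^3-3t_k^2G_k),\qquad (x^3-3t^2x)\varphi_t(x)=-t^6\varphi_t'''(x).$$

Therefore

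$$\Gamma=\sum_{k=n_0+1}^{N-1}\pi_{k,N}\,\pi_{k-1,N}^3\,b_kt_k^6J_k,\qquad J_k=\int\psi(y)\,[\varphi_{t_k}'''(c_k+y)+\varphi_{t_k}'''(c_k-y)]\,dy.$$

Let $q=\lfloor\bar\rho_N/(K_1a_N)\rfloor$, so that $q\to\infty$ and $q\le N/2$. For $N-q\le k<N$ the weights $\pi_{k,N}$ and $\pi_{k-1,N}$ are bounded below, and $c_k-c_N\le Cs_N$ by (3). We show that, for some fixed $k_0$, all the $J_k$ with $k_0\le k<N$ have the same sign, and that

$$|J_k|\ge c_N/(Cs_N^2)\qquad(N-q\le k<N).\tag{20}$$

In Case 1, $c_k-Bs_k$ decreases for $k\ge k_0$. So $c_k\pm y\ge c_k-\varrho\ge2t_k$ on the support of $\psi$, and $\varphi_t'''$ is negative on $[2t,\infty)$. For (20), restrict the integral to $\varrho-2s_N\le y\le\varrho-s_N$. There $\psi(y)\ge c_Ns_N/C$ and $|\varphi_{t_k}'''(c_k-y)|\ge s_N^{-4}/C$.

In Case 2, the bracket in $J_k$ equals $2c_kt_k^{-5}S(c_k/t_k,\,y/t_k)$, where $S(b,y)$ is the mean of $\varphi''''$ over $[y-b,y+b]$. The function $S$ is continuous, and

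$$S(\beta,0)=(3-\beta^2)\varphi(\beta)\ne0.$$

On the support of $\psi$ we have $|y|/t_k\le C\zeta$. So for small $\zeta$ and $k\ge k_0$, the factor $S$ has constant sign and is bounded away from zero. Since $\int\psi\asymp s_N^3$, (20) follows.

The terms with $k<k_0$ are $O(N^{-16})$, because $\pi_{k,N}=O(N^{-4})$ for fixed $k$. They are negligible beside $s_N^4\bar\rho_N\ge N^{-3}/C$. By (20),

$$|\Gamma|\ge q\,b_Nc_Ns_N^4/C\ge s_N^4\bar\rho_N/C.$$

Taking $\delta$ small and fixed in (19) gives the required $\varepsilon_0$. ∎

In Derman's notation, part (ii) shows that the Corollary fails for every admissible pair $(\eta,\epsilon)$ with $4\eta\le1+3\epsilon$, even for normal errors and with $K_2/K_1$ as close to one as we please.

## References

[1] S. G. Bobkov, "Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances," *Probab. Theory Related Fields*, Vol. 170 (2018), pp. 229–262.

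[2] D. L. Burkholder, "On a class of stochastic approximation processes," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 1044–1059.

[3] R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," *Stochastic Process. Appl.*, Vol. 126 (2016), pp. 2323–2366.

[4] X. Chen, Z. Lai, H. Li and Y. Zhang, "Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods," arXiv:2102.03389.

[5] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 463–483.

[6] D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," arXiv:2301.06632.

[7] C. Derman, "An application of Chung's lemma to the Kiefer–Wolfowitz stochastic approximation procedure," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 532–536.

[8] V. Dupač, "O Kiefer-Wolfowitzově aproximační methodě," *Časopis Pěst. Mat.*, Vol. 82 (1957), pp. 47–75.

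[9] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Stat.*, Vol. 39 (1968), pp. 1327–1332.

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[11] G. Kersting, "A weak convergence theorem with application to the Robbins–Monro process," *Ann. Probab.*, Vol. 6 (1978), pp. 1015–1025.

[12] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 462–466.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[14] M. Rásonyi and K. Tikosi, "Convergence of the Kiefer–Wolfowitz algorithm in the presence of discontinuities," arXiv:2007.14069.

[15] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, Vol. 22 (2009), pp. 146–163.

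[16] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 373–405.

[17] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922.
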